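\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\stdL}{\ensuremath{[0,1]_{\mbox{\scriptsize\rm\L}}}}
\newcommand{\MV}[1]{\ensuremath{\mathrm{MV}_{#1}}}

\begin{document}

\title{Sharp finite-valued reductions for the MaxSAT problem\\ in MV-algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimum of a MaxSAT instance over the standard MV-algebra is always attained in a finite subchain. This work determines how large that subchain has to be in the worst case, in terms of the number $s$ of occurrences of variables. For formulas in the basic language $\{\neg,\oplus\}$, the required denominator is $4^{(s-(2+o(1))\sqrt s)/5}$, whereas for countermodels it lies between $4^{s/5}/17$ and $4^{s/5}$. The base $4^{1/5}\approx1.320$ replaces the base $e^{1/e}\approx1.445$ given by the bound of Aguzzoli and Ciabattoni. In the same language, a shortest implicit definition of $1/N$, with auxiliary variables allowed, has $(5/2+o(1))\log_2N$ occurrences of variables. The least single denominator that serves all instances of length at most $s$ has logarithm $4^{(s-\Theta(s/\log s))/5}$. Finally, if the lattice connectives are taken as primitive, the base for MaxSAT and for countermodels is shown to be $3^{1/3}$.
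\end{abstract}

\section{Introduction}

Although {\L}ukasiewicz logic has a continuum of truth values, finitely many of them are enough to satisfy or refute any one formula. If a formula is satisfiable in the standard MV-algebra $\stdL$, then it is satisfiable in one of the chains $\MV{N}=\{0,\frac1N,\dots,1\}$, and the same goes for countermodels. Mundici \cite{Mun} showed that the denominator $N$ can be chosen with polynomially many digits, which places satisfiability in $\mathbf{NP}$. Aguzzoli and Ciabattoni \cite{AC} obtained the bound $N\le(s/n)^n$ for formulas in the basic language with $s$ occurrences of $n$ variables. Aguzzoli \cite{Agu} proved that, for countermodels, this is asymptotically tight for each fixed $n$. When $n$ is unrestricted, the bound becomes $e^{s/e}\approx1.445^s$. We know of no work that determines the true rate of growth in that case.

Hanikov\'a, Many\`a and Vidal \cite{HMV} have recently studied \emph{maximum satisfiability} in $\stdL$, which asks how many formulas of a given multiset can take the value $1$ together. Denominators enter their work in two places. Their reduction to satisfiability uses a formula that implicitly defines a fraction $1/N$; such formulas go back to Torrens \cite{Tor}, and versions of size polynomial in $\log N$ are given in \cite{Han}. They also reduce maximum satisfiability over a fixed finite chain to Boolean problems, and discuss in \cite[Section 5]{HMV} how this might be used for $\stdL$. One can either try all denominators up to the bound of \cite{AC}, or use their least common multiple. Both options look expensive, but the estimates rest on an upper bound only.

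This paper asks what these costs really are. How large a chain can an instance of length $s$ require? How many chains must be tried, and how large is a single chain that suits all such instances? How many occurrences of variables does it take to define $1/N$? In the basic language $\{\neg,\oplus\}$, all the answers are governed by the constant
\[ \kappa=4^{1/5}\approx1.3195. \]
It comes from the inequality $y\le4x$, which spends five occurrences on a factor of $4$. We prove the following for that language.
\begin{itemize}
\item The largest denominator needed for a countermodel lies between $\kappa^s/17$ and $\kappa^s$ (Theorem \ref{t_counter}).
\item The largest denominator needed to attain a MaxSAT optimum is $\kappa^{s-(2+o(1))\sqrt s}$ (Theorem \ref{t_main}).
\item The shortest implicit definition of $1/N$ has length $(5/2+o(1))\log_2N$ (Theorem \ref{t_def}).
\item The least denominator that suits all instances of length at most $s$ has logarithm $\kappa^{s-\Theta(s/\log s)}$. Any list of denominators that depends only on $s$ and suits all these instances has at least $\kappa^{s-O(s/\log s)}$ digits in total (Theorem \ref{t_test}).
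\end{itemize}

Two lines of work outside logic have influenced the proofs. Our first determinant estimate is a relative of a bound on permanents due to Donald, Elwin, Hager and Salamon \cite{DEHS}, and their bound is used in the proof of Theorem \ref{t_main}. The results on implicit definitions parallel those of Brauer \cite{Bra} and Erd\H{o}s \cite{Erd} on addition chains. We borrow Yao's method \cite{Yao} of grouping digits, and Erd\H{o}s's strategy of counting nearly optimal constructions.

The paper is organized as follows. Section \ref{s_prelim} fixes the notation and defines the quantities under study. Section \ref{s_systems} replaces a formula by one system of linear inequalities with no more occurrences of variables, and derives the upper bound $\kappa^s$. Section \ref{s_examples} constructs formulas that need large chains. Section \ref{s_extremal} analyses systems that come close to the upper bound and obtains the term $2\sqrt s$. Section \ref{s_test} applies this analysis to implicit definitions and to lists of denominators. Section \ref{s_lattice} shows that the language matters: with $\wedge$ and $\vee$ as primitive connectives, the base for MaxSAT and for countermodels is $3^{1/3}$.

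\section{Preliminaries and problem formulations}
\label{s_prelim}

In $\stdL$ we have $\neg x=1-x$ and $x\oplus y=\min(1,x+y)$. Until Section \ref{s_lattice}, a \emph{formula} is built from variables with these two connectives. Its \emph{length} $\sharp\varphi$ is the number of occurrences of variables in it, and the length of a multiset is the sum of the lengths of its members. We use the abbreviations $x\odot y=\neg(\neg x\oplus\neg y)$ and $x\to y=\neg x\oplus y$, which do not affect length. Within a formula, $kx$ stands for $x\oplus\dots\oplus x$ and counts as $k$ occurrences. Conjunctions are formed with $\odot$.

We write $f_\varphi$ for the function defined by $\varphi$. An assignment \emph{satisfies} $\varphi$ if it gives it the value $1$, and is a \emph{countermodel} otherwise. As in \cite{HMV}, {\bf MaxSAT-OPT}$(S)$ is the largest number of members of the multiset $S$ satisfied by one assignment in $\stdL$, and {\bf MaxSAT-OPT}$_N(S)$ is the same number for $\MV{N}$. A formula \emph{implicitly defines} $1/N$ if it is satisfiable and one of its variables has the value $1/N$ under every satisfying assignment. Other variables may occur in it.

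\begin{definition}
A set $T$ of positive integers is a \emph{test set for length $s$} if for each multiset $S$ of length at most $s$ there is an $N\in T$ with {\bf MaxSAT-OPT}$_N(S)=$ {\bf MaxSAT-OPT}$(S)$. Further,
\begin{itemize}
\item $M(s)$ is the least $N$ such that $\{1,\dots,N\}$ is a test set for length $s$;
\item $U(s)$ is the least $N$ such that $\{N\}$ is a test set for length $s$;
\item $C(s)$ is the least $N$ such that each non-tautology of length at most $s$ has a countermodel in one of $\MV{1},\dots,\MV{N}$;
\item $\delta(N)$ is the least length of a formula that implicitly defines $1/N$.
\end{itemize}
\end{definition}

\begin{observation}
\label{o_test}
A nonempty set $T$ is a test set for length $s$ if and only if each satisfiable formula of length at most $s$ is satisfiable in $\MV{N}$ for some $N\in T$. In particular, if $\delta(N)\le s$, then every test set for length $s$ contains a multiple of $N$.
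\end{observation}

\begin{proof}
For one direction, consider one-element multisets. For the other, consider the conjunction of those members of $S$ that are satisfied by an optimal assignment.
\end{proof}

Put $\gamma=3^{1/4}<\kappa$. The sequence $k^{1/(k+1)}$ increases up to $k=4$ and then decreases, and its second largest member is the one with $k=3$. So for integers $c\ge1$,
\begin{equation}
\label{e_num}
c-1\le\kappa^c,\qquad\text{and}\qquad c-1\le\gamma^c\ \text{ if }c\ne5.
\end{equation}
All constants in asymptotic notation are absolute.

The \emph{weight} of an integer matrix, or of one of its columns, is the sum of the absolute values of its entries. A matrix is \emph{connected} if the bipartite graph on its rows and columns, with an edge for each nonzero entry, is connected. A nonzero square matrix of order $n$ is \emph{fully indecomposable} if it has no $k\times(n-k)$ zero submatrix with $0<k<n$. By permuting rows and columns, any nonsingular matrix can be made block lower triangular with fully indecomposable diagonal blocks \cite[Section 4.2]{BR}. For standard facts about polyhedra and total unimodularity, see \cite{Sch}.

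\begin{theorem}[\cite{DEHS}]
\label{t_dehs}
A fully indecomposable matrix with nonnegative integer entries and column sums $c_1,\dots,c_n$ has permanent at most $1+\prod_j(c_j-1)$.
\end{theorem}

\section{From formulas to linear systems}
\label{s_systems}

By a \emph{system} we mean a list of inequalities $Ax\ge b$ with integer $A$ and $b$, in which at most one row may be strict. Its weight is the weight of $A$.

\begin{lemma}
\label{l_linear}
Let $\varphi(x_1,\dots,x_n)$ be a formula in which $x_j$ occurs $c_j$ times.
\begin{itemize}
\item[(i)] If $\varphi$ is satisfiable, there is a system without a strict row that has a solution in $[0,1]^n$, such that $f_\varphi=1$ at each of its solutions in $[0,1]^n$.
\item[(ii)] If $f_\varphi$ is positive somewhere, there is a system that has a solution in $[0,1]^n$, such that $f_\varphi>0$ at each of its solutions in $[0,1]^n$.
\end{itemize}
In both cases the $j$-th column has weight at most $c_j$.
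\end{lemma}

\begin{proof}
Push all negations to the variables, so that $\varphi$ is built from literals with $\oplus$ and $\odot$. Fix a point $v$ that witnesses the assumption. To each subformula $\psi$ assign an expression $g_\psi$ as follows. For literals it is $x_j$ or $1-x_j$, and
\[
g_{\alpha\oplus\beta}=\min(1,g_\alpha+g_\beta),\qquad
g_{\alpha\odot\beta}=\begin{cases}g_\alpha+g_\beta-1&\text{if }f_{\alpha\odot\beta}(v)>0,\\0&\text{otherwise.}\end{cases}
\]
By induction, $g_\psi\le f_\psi$ on the cube, with equality at $v$. So the condition $g_\varphi-1\ge0$ in case (i), or $g_\varphi>0$ in case (ii), has all the required properties except linearity.

Consider all lists of conditions with these properties, where each left-hand side is built from integers and the terms $\pm x_j$ using $+$ and $\min(1,\cdot)$, and $x_j$ occurs at most $c_j$ times in all. Take such a list with the fewest occurrences of $\min$, and let $P$ be its set of solutions in the cube. Let $O$ be the set of points of the cube at which $h<1$ for every subexpression $\min(1,h)$.

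We have $P\subseteq O$. Indeed, suppose $h\ge1$ at a point of $P$. Replace that occurrence of $\min(1,h)$ by $1$ and add the condition $h-1\ge0$. The new list is solvable in the cube, implies the old one, has the same occurrences of variables, and has fewer occurrences of $\min$.

Now replace every $\min(1,h)$ by $h$, and let $P'$ be the set of solutions in the cube of the resulting linear system. The replacement changes no values on the closure $\overline O$. Hence $P=P'\cap O=P'\cap\overline O$. Thus $P$ is a nonempty, relatively open and closed subset of the convex set $P'$, and so $P=P'$.
\end{proof}

\begin{definition}
Consider a system in $n$ variables.
\begin{itemize}
\item[(i)] It is \emph{interior} if it is solvable, $A$ has no zero row, and all its real solutions lie in $(0,1)^n$.
\item[(ii)] It is \emph{reduced} if it is interior, has no strict row, and each of its solutions has pairwise distinct coordinates.
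\item[(iii)] A \emph{basis} is a nonsingular matrix $B$ formed by $n$ non-strict rows of $A$, such that the point where these $n$ inequalities hold with equality solves the whole system. This point is the \emph{basic solution}.
\end{itemize}
We allow $n=0$, with the empty basis of determinant $1$.
\end{definition}

\begin{lemma}
\label{l_reduce}
Let a system of weight $w$ have a solution in the unit cube. Then there is an interior system such that, for each of its bases $B$, the given system has a solution with coordinates in $\MV{|\det B|}$. Its columns are some of the given columns, with zero rows deleted. If the given system has no strict row, there is also a reduced system of weight at most $w$ whose bases have the same property.
\end{lemma}

\begin{proof}
As long as some solution in the cube has a coordinate equal to $0$ or $1$, substitute that value for the variable. For the last claim, also identify two variables whenever they agree in some solution in the cube. These steps preserve solvability in the cube and do not increase the weight. When they no longer apply, delete the zero rows, which are true inequalities. The set of real solutions is now convex, meets the cube, and avoids its boundary, so it lies in the open cube. By Cramer's rule, the coordinates of a basic solution are multiples of $1/|\det B|$. Undoing the substitutions gives the required solution.
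\end{proof}

\begin{lemma}
\label{l_interior}
Let $A$ be the matrix of an interior system, with column weights $c_1,\dots,c_n$.
\begin{itemize}
\item[(i)] For each nonempty set $J$ of columns, more than $|J|$ rows have a nonzero entry in $J$.
\item[(ii)] Each square submatrix with column set $J$ has determinant at most $\prod_{j\in J}(c_j-1)$ in absolute value.
\item[(iii)] The system has a basis.
\item[(iv)] If there is no strict row, any given row of a basis can be exchanged for some row outside it so as to give another basis.
\end{itemize}
\end{lemma}

\begin{proof}
The set of solutions is nonempty and bounded, so no vector $d\ne0$ satisfies $Ad\ge0$.

(i) Otherwise there is a $d\ne0$ supported in $J$ and orthogonal to all rows except at most one. Then $Ad\ge0$ or $A(-d)\ge0$.

(ii) Use induction on $|J|$. By (i), some column $j\in J$ has a nonzero entry outside the rows of the submatrix. Its weight within the submatrix is then at most $c_j-1$. Expand along this column.

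(iii) If there is no strict row, take a vertex of the polytope of solutions. Otherwise relax the strict row to a non-strict one, and take a vertex at which its left-hand side is largest. That row is not tight there.

(iv) Let $d=B^{-1}e_i$, where $i$ is the given row. Some row $a$ of $A$ has $ad<0$, and no such row is in $B$. Move from the basic solution in the direction $d$, possibly by distance zero, until such a row is tight. It is independent of the other rows of $B$, which are orthogonal to $d$, so it can replace row $i$.
\end{proof}

\begin{theorem}
\label{t_product}
Let $\varphi$ be a formula in which $x_j$ occurs $c_j$ times. If $\varphi$ is satisfiable, then it is satisfiable in $\MV{N}$ for some
\[ N\le\prod_j\max(1,c_j-1)\le\kappa^{\sharp\varphi}. \]
The same bound holds for countermodels. Hence $M(s)\le\kappa^s$ and $C(s)\le\kappa^s$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{l_linear}(i) to $\varphi$, or Lemma \ref{l_linear}(ii) to $\neg\varphi$. Pass to an interior system by Lemma \ref{l_reduce}. Then use parts (ii) and (iii) of Lemma \ref{l_interior}, together with \eqref{e_num}.
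\end{proof}

\section{Some formulas that need large chains}
\label{s_examples}

In the calculations below, a variable also denotes its value under the assignment at hand.

\begin{theorem}
\label{t_counter}
For formulas in the language $\{\neg,\oplus\}$ and all $s\ge1$, we have $\kappa^s/17\le C(s)\le\kappa^s$.
\end{theorem}

\begin{proof}
Only the lower bound remains, and it is trivial for $s<10$. Let $n=\lfloor s/5\rfloor\ge2$, and let $\chi$ be the conjunction of
\[ z_n\odot(\neg z_n\oplus\neg z_n),\qquad \alpha_0=\neg z_1\oplus\neg z_1,\qquad \alpha_i=4z_{i+1}\to z_i\quad(1\le i<n). \]
Its length is $5n$. Let $1-e_i$ be the value of $\alpha_i$. The value of $\chi$ is positive exactly when $\sum_ie_i<\min(z_n,1-z_n)$. This holds for $z_i=4^{-i}$, so $\neg\chi$ is not a tautology.

Take any countermodel of $\neg\chi$ in $\MV{N}$. Then $\sum_ie_i<1/2$. We cannot have $z_2\ge1/4$, since that gives $e_0+e_1=\max(0,2z_1-1)+1-z_1\ge1/2$. Nor can we have $z_i<1/4\le z_{i+1}$, since that gives $e_i>3/4$. So $z_i<1/4$ for all $i\ge2$, and therefore $z_i\ge4z_{i+1}-e_i$ for $1\le i<n$. It follows that
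\[ 1\ge z_1\ge4^{n-1}z_n-4^{n-2}\sum_ie_i>3\cdot4^{n-2}z_n>0. \]
Hence $N>3\cdot4^{n-2}\ge3\kappa^{s-14}>\kappa^s/17$.
\end{proof}

Satisfiability offers no strict inequality with which to keep a variable away from $0$. Bounding each variable from both sides would double the length. Instead, we bound the variables of a long chain from below, and make all these bounds tight with one geometric series.

\begin{lemma}
\label{l_power}
$\delta(4^n)\le5n+2\sqrt{5n}+O(n^{1/4})$.
\end{lemma}

\begin{proof}
Let $m\ge2$ and $k\ge1$, and put $p=(m-1)k$. Consider the conjunction of the following formulas:
\begin{align*}
&\text{(a)}\quad 3z_1\to\neg z_1, && 4z_{i+1}\to z_i\quad(1\le i<k),\\
&\text{(b)}\quad x_0\oplus z_k, && x_i\to4x_{i+1}\quad(0\le i<p),\\
&\text{(c)}\quad (x_p\oplus y_k)\to y_0, && y_i\to4y_{i+1}\quad(0\le i<k),\\
&\text{(d)}\quad (x_k\oplus x_{2k}\oplus\dots\oplus x_p\oplus y_k)\to\neg x_0.
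\end{align*}
Its length is $5mk+5k+m+5$. It is satisfied by $z_i=4^{-i}$, $x_i=(1-4^{-k})4^{-i}$ and $y_i=4^{-p-i}$.

Take any satisfying assignment. By (a), $z_i\le4^{-i}$. By (b), $x_i\ge(1-4^{-k})4^{-i}$, so
\[ x_0+x_k+\dots+x_p\ge1-4^{-mk}. \]
By (c), $4^ky_k\ge y_0\ge\min(1,x_p+y_k)$, which gives $y_k\ge4^{-mk}$ in either case. Since $x_0>0$, (d) says that $x_0+x_k+\dots+x_p+y_k\le1$. Therefore $y_k=4^{-mk}$. Now (c) gives $y_0\ge4^{-p}$, and hence $y_i=4^{-p-i}$ for all $i$. So the formula implicitly defines $4^{-n}$ whenever $0\le mk-n\le k$.

For large $n$, put $a=\lceil\sqrt{n/5}\,\rceil$ and $b=\lfloor\sqrt{a^2-n/5}\rfloor=O(n^{1/4})$. Choose $k=a-b$ and $m=5(a+b)$. Then $0\le mk-n<5(2b+1)\le k$ and $5k+m=10a\le2\sqrt{5n}+10$.
\end{proof}

\begin{lemma}
\label{l_all}
$\delta(N)\le5\log_4N+O(\log N/\log\log N)$ as $N\to\infty$.
\end{lemma}

\begin{proof}
Let $4^n\le N<4^{n+1}$, and write $N=q4^n-R$ with $1\le q\le4$ and $0\le R<4^n$. Put $k=\lfloor\frac12\log_4n\rfloor$. For an integer $0\le X<N$ with digits $X_j$ in base $4^k$, let $\Sigma_X=\sum_jX_jx_{jk}$. Consider the conditions
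\[ x_{i+1}\le4x_i\quad(0\le i<n),\qquad x_n=z+\Sigma_R,\qquad(q-1)x_n+z=1,\qquad x_0+\Sigma_{N-1}=1. \]
They hold for $x_i=4^i/N$ and $z=(4^n-R)/N$. Conversely, they imply $x_i\ge4^{i-n}x_n$, and so
\[ qx_n=1+\Sigma_R\ge1+R4^{-n}x_n. \]
Thus $x_n\ge4^n/N$, and $x_i\ge4^i/N$ for all $i$. In particular $\Sigma_{N-1}\ge(N-1)/N$, and the last condition forces $x_0=1/N$.

The $n$ inequalities are expressed by the formulas $x_{i+1}\to4x_i$, of total length $5n$. An equation $c=a+b$ between variables is expressed by
\[ (c\to(a\oplus b))\odot((a\oplus b)\to c)\odot(a\to\neg b), \]
and the equations $c=1$ and $c=0$ by literals. Following \cite{Yao}, write $\Sigma_X=\sum_{1\le d<4^k}t_d$, where $t_d$ is the sum of the $x_{jk}$ with $X_j\ge d$. The index sets of the $t_d$ are nested, so $\Sigma_X$ can be computed with $O(n/k+4^k)=O(n/\log n)$ additions. At the intended solution, all intermediate results lie in $[0,1]$. Naming them by new variables, we express the three equations within length $O(n/\log n)$.
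\end{proof}

\section{Analysis of nearly extremal systems}
\label{s_extremal}

This section shows that the term $2\sqrt{5n}$ in Lemma \ref{l_power} is asymptotically optimal. Throughout, $A$ is the matrix of a reduced system of weight $w$, and $B$ is a basis.

\subsection{Threads}

Call a column of $A$ \emph{regular} if it has exactly two nonzero entries, of absolute values $4$ and $1$. Call it \emph{irregular} otherwise. A regular column is said to \emph{point} from the row of its entry $\pm4$ to the row of its entry $\pm1$.

\begin{definition}
A \emph{thread} consists of distinct rows $i_0,\dots,i_k$ and regular columns $j_1,\dots,j_k$, where $k\ge1$, such that the nonzero entries of $j_l$ lie in the rows $i_{l-1}$ and $i_l$. Its \emph{inner rows} $i_1,\dots,i_{k-1}$ must belong to $B$ and have no further nonzero entries.
\end{definition}

Suppose a row of a square matrix has just two nonzero entries, $a$ and $a'$, in columns $\mathbf c$ and $\mathbf c'$. Replacing these columns by the single column $a'\mathbf c-a\mathbf c'$, and deleting the row, preserves the determinant up to sign. Doing this for all inner rows \emph{contracts} a thread. If $a$ of its columns point away from $i_0$ and $a'$ point towards $i_0$, the result is one column with $\pm4^a$ in row $i_0$, $\pm4^{a'}$ in row $i_k$, and zeros elsewhere. We can contract a thread in any basis that contains its inner rows; an end row outside the basis is simply absent.

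\begin{observation}
\label{o_three}
A basis of a reduced system has at most three rows whose only nonzero entry is $\pm1$ or $\pm4$.
\end{observation}

\begin{proof}
These rows involve distinct variables. In the basic solution, those variables have distinct values in $\{\frac14,\frac12,\frac34\}$.
\end{proof}

\begin{lemma}
\label{l_threads}
If $|\det B|\ge\kappa^{w-t}$ with $t\ge1$, then the irregular columns have total weight $O(t)$, and the regular columns can be partitioned into $O(t)$ threads.
\end{lemma}

\begin{proof}
Let $w_0$ be the total weight of the columns with $c_j\ne5$. Lemma \ref{l_interior}(ii) and \eqref{e_num} give $|\det B|\le\kappa^w(\gamma/\kappa)^{w_0}$, so $w_0=O(t)$. Let $R$ be the number of regular columns and $Q$ the number of irregular columns of weight $5$. We next bound $Q$.

Let $F$ be the graph whose vertices are the rows of $A$ and whose edges are the regular columns. By Lemma \ref{l_interior}(i), $F$ is a forest. Consider a tree $T$ of $F$, with $e$ edges, and its $(e+1)\times e$ submatrix of $A$. The signed maximal minors $\lambda_i$, for $i\in T$, are the coefficients of a linear dependence among the rows of this submatrix. Here $|\lambda_i|$ is the product, over the edges of $T$, of the absolute value of the entry at the end farther from $i$. So $0<|\lambda_i|\le4^e$. An edge on the path between two vertices contributes $1$ to the product for one of them. Hence $|\lambda_i|\le4^{e-1}$ for all but at most one $i\in T$.

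Append to $A$ a unit column for each row outside $B$. The result is square, with determinant $\pm\det B$. In each tree $T$, replace one row by the combination of the rows of $T$ with coefficients $\lambda_i$. This clears its regular entries and makes the matrix block triangular. The replacements multiply the determinant by the coefficients of the replaced rows, and the product of these coefficients is, up to sign, the determinant of the regular block. Consequently
\[ |\det B|=4^R\,|\det A'|,\qquad A'_{Tj}=4^{-e(T)}\sum_{i\in T}\lambda_ia_{ij}, \]
where $T$ ranges over all trees, including isolated vertices, and $j$ over the irregular and the appended columns.

In $A'$, an appended column has Euclidean norm at most $1$. An irregular column has $\ell_1$-norm at most $c_j\le\kappa^{2c_j}$. If it has $c_j=5$, then by Lemma \ref{l_interior}(i) its entries in $A$ are at most $3$ in absolute value. Its entries in $A'$ are then at most $3+2/4$ in absolute value, and its Euclidean norm is at most $\sqrt{3.5^2+1.5^2}=\sqrt{14.5}$. Hadamard's inequality gives
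\[ |\det B|\le4^R\cdot14.5^{Q/2}\cdot\kappa^{2w_0}=\kappa^{w+w_0}(14.5/16)^{Q/2}. \]
Hence $Q=O(t)$, which proves the first claim.

Mark the $O(t)$ rows that have a nonzero entry in an irregular column. By Observation \ref{o_three}, at most three unmarked leaves of $F$ belong to $B$. Each tree has at most one row outside $B$, since its columns are independent in $B$. So each tree with an edge has a leaf in $B$. It follows that there are $O(t)$ such trees, and that they have in total $O(t)$ leaves, vertices of degree at least $3$, and rows outside $B$. Cutting $F$ at these vertices and at the marked rows leaves $O(t)$ threads.
\end{proof}

\subsection{The second-order term}

We need one more estimate, for the parts of the matrix that lie between the threads.

\begin{lemma}
\label{l_connected}
Let $K$ be a connected integer matrix of weight $w_K$, and let $K'$ be a nonsingular square matrix obtained from it by deleting $d$ rows.
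\begin{itemize}
\item[(i)] $|\det K'|\le\kappa^{w_K-d+1}$.
\item[(ii)] If $K'$ is nonempty, let $D$ be the absolute value of the determinant of the first diagonal block in its block lower triangular form. If $D\ge2$, then $|\det K'|\le\kappa^{w_K-d}\,D/(D-1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let the fully indecomposable diagonal blocks have weights $w_1,\dots,w_p$. To connect these $p$ blocks and the $d$ deleted rows takes at least $p+d-1$ further nonzero entries. Thus $\sum_l(w_l+1)\le w_K-d+1$.

Suppose the $l$-th block has column weights $c'_1,c'_2,\dots$. If it has more than one column, each of them is at least $2$. By Theorem \ref{t_dehs} and \eqref{e_num}, the absolute value of its determinant is at most
\[ 1+\prod_j(c'_j-1)\le c'_1\prod_{j\ge2}(c'_j-1)\le\kappa^{w_l+1}. \]
This gives (i). For (ii), the same theorem gives $D-1\le\kappa^{w_1}$. So for the first block we can use $D\le\kappa^{w_1}D/(D-1)$ instead.
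\end{proof}

\begin{lemma}
\label{l_main}
Every reduced system of weight $w$ has a basis $B$ with $|\det B|\le\kappa^{w-(2-o(1))\sqrt w}$, where the term $o(1)$ depends only on $w$.
\end{lemma}

\begin{proof}
Let $A$ have $n$ columns and $n+u$ rows. Choose a basis $B$ with $|\det B|$ least, and write $|\det B|=\kappa^{w-t}$. We may assume that $w$ is large and $t\le2\sqrt w$.

\medskip\noindent{\bf 1. Segments.}
By Lemma \ref{l_threads}, the irregular columns have weight $O(\sqrt w)$ and the regular ones form $O(\sqrt w)$ threads. For a thread, let $a$ and $a'$ count its columns pointing in the two directions. Contract all threads in $B$, expand along the resulting columns, and apply Lemma \ref{l_interior}(ii) to the irregular columns. This gives
\[ |\det B|\le\kappa^w\prod_{\text{threads}}\bigl(2\cdot4^{-\min(a,a')}\bigr), \]
so $\sum\min(a,a')=O(\sqrt w)$. Cutting the threads wherever the direction changes therefore leaves $O(\sqrt w)$ threads, each pointing in one direction.

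Put $L=\lceil w^{1/4}\rceil$. Cut each of these threads into threads of exactly $L$ columns, called \emph{segments}, with fewer than $L$ columns left over. The number $m$ of segments satisfies
\begin{equation}
\label{e_m}
5Lm=w-O(w^{3/4}).
\end{equation}
A segment contracts to a column with $\pm4^L$ in one end row, its \emph{tail}, and $\pm1$ in the other, its \emph{head}.

\medskip\noindent{\bf 2. Clusters.}
Delete from $A$ the columns and the inner rows of all segments. Call the connected components of the remaining matrix \emph{clusters}; a cluster may be a single row with no columns. Their total weight is $w-5Lm$. For a cluster $K$, let $d_K$ be its number of rows minus its number of columns. By Lemma \ref{l_interior}(i), $d_K\ge1$. Counting rows and columns gives $\sum_Kd_K=u+m$. If there are $h$ clusters, put
\[ \beta=\sum_K(d_K-1)=u+m-h\ge0. \]
Form a directed multigraph on the clusters, with one arc for each segment, from the cluster of its tail to the cluster of its head. Let $r(K)$ be $d_K$ minus the out-degree of $K$, so that $\sum_Kr(K)=u$. Call $K$ a \emph{root} if $r(K)>0$, and a \emph{source} if no arc enters it. Let $\sigma$ be the number of sources.

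\medskip\noindent{\bf 3. Expansion.}
Call a basis \emph{admissible} if it contains the inner rows of all segments. In particular, $B$ is admissible. In an admissible basis $B'$, contract the segments and expand the determinant along the resulting columns. A term of the expansion is specified by the set $Z$ of arcs that choose their head row, while the other arcs choose their tail row.

In a nonzero term, the chosen rows are distinct and belong to $B'$. Moreover, deleting from a cluster $K$ the chosen rows and the rows outside $B'$ leaves a nonsingular square matrix $K_Z$. Let $b(K)$ be the number of rows of $K$ outside $B'$, and let $\mathrm{out}_Z(K)$ and $\mathrm{in}_Z(K)$ count the arcs of $Z$ that leave and enter $K$. Exactly $d_K$ rows are deleted from $K$, which means that
\begin{equation}
\label{e_balance}
\mathrm{out}_Z(K)-\mathrm{in}_Z(K)=b(K)-r(K).
\end{equation}
By Lemma \ref{l_connected}(i), the absolute value of the term is
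\begin{equation}
\label{e_term}
4^{L(m-|Z|)}\prod_K|\det K_Z|\le\kappa^{w-\beta}\,4^{-L|Z|}.
\end{equation}

\medskip\noindent{\bf 4. Roots.}
Let $Z_0$ be a smallest set that gives a nonzero term for $B$, and put $z_0=|Z_0|$. There are at most $m^z$ sets of $z$ arcs, and $m\le2^L$. So \eqref{e_term} gives $|\det B|\le2\kappa^w2^{-Lz_0}$, whence $z_0=O(w^{1/4})$. By \eqref{e_balance}, $-r(K)\le\mathrm{out}_{Z_0}(K)$. The positive values of $r$ therefore sum to at most $u+z_0$, and there are at most $u+z_0$ roots.

Let $K_0$ be any cluster. There is an admissible basis $B'$ with $b(K_0)\ge1$. Indeed, either $B$ will do, or we exchange a row of $K_0$ using Lemma \ref{l_interior}(iv). Take a nonzero term for $B'$, and sum \eqref{e_balance} over the clusters reachable from $K_0$ along arcs of $Z$, including $K_0$. The sum on the left is at most $0$, so one of these clusters is a root.

Thus every cluster has a directed path to a root. Let $\Delta$ be the largest distance from a cluster to the set of roots, and take $K_0$ at that distance. We obtain an admissible basis $B'$ for which \emph{every nonzero term has $|Z|\ge\Delta$}. Fix this $B'$.

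\medskip\noindent{\bf 5. Sources.}
Consider a nonzero term for $B'$. At least $\sigma-|Z|$ sources are left by no arc of $Z$. Such a source $K$ contains no head, and all tails in it are chosen rows.

If $K$ has no columns, it is a single row of $B'$ that is the tail of exactly one segment. By Observation \ref{o_three}, this happens at most three times. Otherwise, the rows of $K_Z$ belong to $B'$ and have no nonzero entries outside the columns of $K$. Let $D$ be as in Lemma \ref{l_connected}(ii) for $K_Z$. The first diagonal block of $K_Z$ determines its variables in the basic solution of $B'$, and their values are multiples of $1/D$. There are fewer than $w^{1/3}$ fractions in $(0,1)$ with denominator at most $w^{1/6}$. As the system is reduced, fewer than $w^{1/3}$ of our sources have $D\le w^{1/6}$.

For each of the remaining ones, Lemma \ref{l_connected}(ii) improves the bound \eqref{e_term} by a factor $\kappa^{-(1-\eta)}$, where $\kappa^\eta=w^{1/6}/(w^{1/6}-1)$ and so $\eta=o(1)$. Summing over $Z$, we obtain
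\[ |\det B'|\le\kappa^{w-\beta-(1-\eta)\sigma+w^{1/3}+3}\sum_{z\ge\Delta}(m\kappa4^{-L})^z. \]
Here $m\kappa4^{-L}=\kappa^{-(5-o(1))L}$. Since $|\det B|\le|\det B'|$, it follows that
\begin{equation}
\label{e_t}
t\ge(1-o(1))(\beta+\sigma+5L\Delta)-o(\sqrt w).
\end{equation}

\medskip\noindent{\bf 6. Counting arcs.}
For each cluster that is not a root, select an arc that starts a shortest path to a root. The number of unselected arcs is at most $m-h+u+z_0=\beta+z_0$. A cluster entered by no selected arc is a source or is entered by an unselected arc, so there are at most $\beta+\sigma+z_0$ such clusters. Each selected arc lies on the path of selected arcs from one of them to a root, and that path has at most $\Delta$ arcs. Hence
\[ m\le(\beta+\sigma+z_0)(\Delta+1). \]
By the inequality of arithmetic and geometric means and \eqref{e_m},
\[ (\beta+\sigma+z_0)+5L(\Delta+1)\ge2\sqrt{5Lm}=(2-o(1))\sqrt w. \]
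Both $z_0$ and $L$ are $O(w^{1/4})$, so \eqref{e_t} gives $t\ge(2-o(1))\sqrt w$.
\end{proof}

\begin{theorem}
\label{t_main}
For formulas in the language $\{\neg,\oplus\}$, we have $M(s)=\kappa^{s-(2+o(1))\sqrt s}$ as $s\to\infty$.
\end{theorem}

\begin{proof}
By Lemmas \ref{l_linear} and \ref{l_reduce}, a satisfiable formula of length at most $s$ yields a reduced system of weight $w\le s$, and the formula is satisfiable in $\MV{|\det B|}$ for each basis $B$. If $w\le s-2\sqrt s$, use $|\det B|\le\kappa^w$. Otherwise use Lemma \ref{l_main}. With Observation \ref{o_test}, this gives the upper bound.

By Lemma \ref{l_power}, there is an $n$ with $\delta(4^n)\le s$ and $5n\ge s-2\sqrt s-O(s^{1/4})$. Observation \ref{o_test} gives $M(s)\ge4^n=\kappa^{5n}$.
\end{proof}

\section{Implicit definitions and test sets}
\label{s_test}

Let $\mathcal D_s$ be the set of all numbers $|\det B|$, where $B$ is a basis of a reduced system of weight at most $s$. By Section \ref{s_systems}, this is a test set for length $s$, and its members are at most $\kappa^s$. Few of them are close to that bound.

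\begin{lemma}
\label{l_count}
For $s\ge2$ and $t\ge1$, at most $s^{O(t)}$ members of $\mathcal D_s$ are greater than or equal to $\kappa^{s-t}$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{l_threads} and contract all threads in $B$. The resulting matrix has the same determinant up to sign. Its order is at most $s$, and it has $O(t)$ nonzero entries. Each entry either has absolute value at most $s$, or is $\pm4^a$ with $a\le s$. There are $s^{O(t)}$ such matrices.
\end{proof}

\begin{theorem}
\label{t_def}
Put $\ell=\ell(N)=\frac52\log_2N$. For formulas in the language $\{\neg,\oplus\}$, as $N\to\infty$,
\[ \ell+(2-o(1))\sqrt\ell\le\delta(N)\le\ell+O(\ell/\log\ell). \]
Along the powers of $4$ we have $\delta(N)=\ell+(2+o(1))\sqrt\ell$. Outside a set of natural density zero we have $\delta(N)=\ell+\Theta(\ell/\log\ell)$.
\end{theorem}

\begin{proof}
By Observation \ref{o_test}, $\kappa^\ell=N\le M(\delta(N))$. So Theorems \ref{t_product} and \ref{t_main} give the lower bound. The upper bounds are Lemmas \ref{l_all} and \ref{l_power}.

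For the last claim, let $\varepsilon>0$, and call $N$ exceptional if $\delta(N)\le\ell+\varepsilon\ell/\log\ell$. For large $X$, put $t=\varepsilon\ell(X)/\log\ell(X)$ and $s=\lfloor\ell(X)+t\rfloor$. An exceptional $N\in(X/2,X]$ has $\delta(N)\le s$, so it divides some $D\in\mathcal D_s$. Then
\[ \kappa^{s-t-3}\le X/2<N\le D\le X\kappa^t. \]
By Lemma \ref{l_count} there are $s^{O(t)}$ choices for $D$, and there are at most $2\kappa^t$ choices for $D/N$. So the interval contains at most $X^{O(\varepsilon)}$ exceptional numbers, which is at most $\sqrt X$ if $\varepsilon$ is small enough. Summing over dyadic intervals finishes the proof.
\end{proof}

\begin{theorem}
\label{t_test}
For formulas in the language $\{\neg,\oplus\}$, the following hold as $s\to\infty$.
\begin{itemize}
\item[(i)] There is a test set for length $s$ with at most $\kappa^{s-\Omega(s/\log s)}$ members, each at most $\kappa^s$.
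\item[(ii)] Every finite test set $T$ for length $s$ satisfies $\sum_{N\in T}\ln N\ge\kappa^{s-O(s/\log s)}$.
\item[(iii)] $\ln U(s)=\kappa^{s-\Theta(s/\log s)}$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By Lemma \ref{l_count}, $|\mathcal D_s|\le\kappa^{s-t}+s^{O(t)}$. Take $t=\varepsilon s/\log s$, with $\varepsilon$ so small that the second summand is at most $\kappa^{s/2}$.

(ii) By Lemma \ref{l_all}, there is an integer $Y\ge\kappa^{s-O(s/\log s)}$ such that $\delta(N)\le s$ for all $N\le Y$. By Observation \ref{o_test}, the product of the members of $T$ is a multiple of $\mathrm{lcm}(1,\dots,Y)$. Chebyshev's estimate $\ln\mathrm{lcm}(1,\dots,Y)=\Theta(Y)$ gives the claim.

(iii) The lower bound is a special case of (ii). For the upper bound, take the product of the members of the test set in (i).
\end{proof}

\section{Lattice connectives}
\label{s_lattice}

Expanding $x\wedge y=\min(x,y)$ or $x\vee y=\max(x,y)$ into the basic language repeats an argument. We now take both connectives as primitive and count occurrences without expanding them. Write $M^\wedge(s)$ and $C^\wedge(s)$ for the resulting versions of $M(s)$ and $C(s)$. The upper bounds below carry the bound of \cite{AC} over to this language, and the lower bounds show that no smaller base is possible there.

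\begin{theorem}
$3^{s/3-1}\le C^\wedge(s)\le3^{s/3}$ and $3^{s/3-O(\sqrt s)}\le M^\wedge(s)\le3^{s/3}$.
\end{theorem}

\begin{proof}
{\bf Upper bounds.} Let $x_j$ occur $c_j\ge1$ times in $\varphi$. Since $c\le3^{c/3}$ for all positive integers $c$, it is enough to show that $f_\varphi$ attains its maximum in some $\MV{N}$ with $N\le\prod_jc_j$.

Let $v$ be a maximum point, and define $g_\varphi$ as in Lemma \ref{l_linear}. For $\wedge$ use $\min$, and for $\vee$ keep only an argument with the larger value at $v$. Each maximum point of $g_\varphi$ in the cube is then one of $f_\varphi$. Read $+$ as series composition and $\min$ as parallel composition. Then $g_\varphi(x)$ is the distance from the initial to the final node of an acyclic network, whose arcs are labelled with integers and terms $\pm x_j$.

Introduce a variable $p_a$ for each node $a$, set to $0$ at the initial node. Impose $0\le x_j\le1$, and require $p_b-p_a$ to be at most the label of each arc $(a,b)$. This polyhedron contains no line. The maximum of $p$ at the final node equals the maximum of $g_\varphi$, and it is attained at a vertex. In a nonsingular subsystem defining that vertex, first expand the determinant along the rows that bound some $x_j$. Then write each remaining $x_j$-column as a sum of at most $c_j$ signed unit vectors. The $p$-columns come from the incidence matrix of a directed graph, which is totally unimodular. By multilinearity, the determinant is at most $\prod_jc_j$ in absolute value.

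\medskip\noindent{\bf Countermodels.} Given $v_n\in(0,1)$ with exact denominator $3^n$, there are unique $v_i\in(0,1)$ with exact denominator $3^i$, for $1\le i<n$, such that $3v_i\equiv2v_{i-1}\pmod1$ for $1\le i\le n$. Here $v_0=1$. Let $\xi_i$ be the fractional part of $v_{i-1}-v_i$. Each of the sums $\xi_i+\xi_i$ and $v_{i-1}+(1-\xi_i)$ equals $v_i$ or $1+v_i$. Put
\[ \theta_i(y)=(x_i*x_i)\wedge(y*\neg x_i), \]
where each $*$ is $\oplus$ if the corresponding sum is $v_i$, and $\odot$ otherwise. At $y=v_{i-1}$ and $x_i=\xi_i$, both conjuncts have the value $v_i$. If $y\le v_{i-1}$, then $\theta_i(y)\le v_i$ for every $x_i$: use the first conjunct when $x_i\le\xi_i$, and the second one otherwise.

Thus $\theta_n(\cdots\theta_1(y)\cdots)$ has length $3n+1$ and maximum $v_n$. For $v_n=3^{-n}$, every countermodel of its negation needs $N\ge3^n$. Take $n=\lfloor(s-1)/3\rfloor$; the case $n=0$ is trivial.

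\medskip\noindent{\bf Satisfying assignments.} Let $n=mk$ with $m\ge2$, and write $v_n=a/3^n$. Modulo $1$, the sum $v_k+v_{2k}+\dots+v_{mk}$ is $ac/3^n$, where $c\equiv1\pmod3$ does not depend on $a$. Choose $a$ so that this sum is congruent to $3^{-n}$.

Give the variable $y_j$ the intended value $v_{jk}$. Put $\psi_1=y_1$ and $\psi_j=\psi_{j-1}*y_j$ for $1<j<m$, choosing $*$ from $\{\oplus,\odot\}$ so that the intended value of $\psi_j$ is the fractional part of $v_k+\dots+v_{jk}$. This value has exact denominator $3^{jk}$, so it exceeds $3^{-n}$. The intended values of $\psi_{m-1}$ and $y_m$ then sum to $1+3^{-n}$. The conjunction of
\[ y_0,\qquad y_j\to\theta_{jk}(\cdots\theta_{(j-1)k+1}(y_{j-1})\cdots)\quad(1\le j\le m),\qquad\psi_{m-1}\oplus y_m \]
is satisfiable and has length $3n+3m+1$.

Take a satisfying assignment in $\MV{N}$, and call the intended value minus the actual value the \emph{deficit}. The deficits $e_j$ of the $y_j$ are nonnegative by the property of the $\theta_i$. By monotonicity, so are those of the $\psi_j$. The deficits of $\psi_{m-1}$ and $y_m$ sum to at most $3^{-n}$. If $j>1$ and $\psi_j$ has deficit at most $3^{-n}$, then its value is positive, so its deficit is at least the sum of the deficits of its two arguments. By downward induction, $e_j\le3^{-n}$ for all $j$.

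If all $e_j$ vanish, then $y_m=v_n$ and $3^n$ divides $N$. Otherwise, let $j\ge1$ be least with $e_j>0$. Since $3^kv_{jk}-2^kv_{(j-1)k}$ is an integer, $3^ke_j$ is congruent modulo $1$ to $2^ky_{j-1}-3^ky_j$. It is therefore a positive multiple of $1/N$. In both cases $N\ge3^{n-k}$. Finally, take $k=\lfloor\sqrt s\rfloor$ and $m=\lfloor(s-1)/(3k+3)\rfloor$.
\end{proof}

\section{Concluding remarks}

We have determined the worst-case growth of the denominators needed for maximum satisfiability in $\stdL$. In the basic language, the search discussed in \cite{HMV} can stop at $4^{s/5}$. On the other hand, Theorem \ref{t_test} supports the reservations expressed there about finite-valued reductions. If the chains are chosen from the length of the instance alone, then their denominators have exponentially many digits in total. Our lower bounds on test sets do not cover methods that inspect the formulas before choosing a chain.

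Two refinements are left open. We have not determined the constants in the terms $\Theta(\ell/\log\ell)$ and $\Theta(s/\log s)$ of Section \ref{s_test}. With primitive lattice connectives, we have not shown that a loss of order $\sqrt s$ in the exponent of $M^\wedge(s)$ is necessary.

\end{document}
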